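# Rotation Angles Can Obey Any Algebraic Law: Universality and the Complexity of Completeness for 3D Molecular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A 3D molecular graph is determined by its local structures and the rotation angles of its bonds. Rings couple these angles. This raises two questions: which couplings can occur, and which angles may a complete representation omit? We study both for the simplest local structure, with equal bond lengths and tetrahedral bond angles. We prove that the conformer spaces of such molecules are, up to isomorphism, exactly the compact real algebraic sets defined over $\mathbb Q$. In particular, every closed smooth manifold is the entire conformer space of a molecule. The construction creates no extra conformers, and nonbonded atoms never come closer than they do in diamond. It follows that deciding whether a set of rotation angles is complete is $\forall\mathbb R$-complete, and that deciding whether a conformer exists is $\exists\mathbb R$-complete. Existence remains NP-hard under a fixed tolerance on lengths and angles, and completeness is undecidable for periodic structures.

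## 1 Introduction

Learning methods for molecules often split 3D information into two parts. The *local structure* of an atom consists of its bond lengths, bond angles and handedness, and is nearly fixed by chemistry. The *rotation angles* of the bonds account for the remaining variation. ComENet, by Wang et al. [26], combines the two parts into a complete representation. GeoMol [11] and torsional diffusion [15] use the same split to generate conformers.

Without rings, the rotation angles are independent. The conformers form a torus, and every angle is needed to identify them. With rings, the angles satisfy closure equations [13], and some become redundant. The solution sets have mostly been studied one molecule at a time. Cyclohexane has isolated chairs and a circle of boat forms. For cyclooctane, computations give a sphere glued to a Klein bottle [21].

In this work we determine which solution sets occur for *ideal molecules*, the standard model of the carbon skeleton of a saturated hydrocarbon. **The contributions are as follows.**

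(i) Every system of rational polynomial equations in $\cos\tau_j$ and $\sqrt3\sin\tau_j$ describes exactly the conformers of some ideal molecule, where the $\tau_j$ are rotation angles. All these conformers are free of clashes (Theorem 1).

(ii) We characterize the conformer spaces of ideal molecules and the possible joint ranges of their rotation angles (Theorem 2).

(iii) Deciding completeness is $\forall\mathbb R$-complete. This holds even for the question of whether local structures alone identify a given conformer (Theorem 3).

(iv) Existence of a conformer remains NP-hard with inexact local structures, and completeness is undecidable for periodic molecules (Theorem 4).

**Relations with Prior Work.** The closest results are the universality theorems for planar linkages of Kempe [18], Kapovich and Millson [16] and King [19]. They choose bar lengths freely, let bars cross, and obtain a finite number of copies of the target space. Abel et al. [1] prove drawing and hardness theorems for noncrossing planar linkages. A molecule is more constrained, since it has one bond length, one bond angle and valence at most four.

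Two steps distinguish the present construction. First, we overconstrain Kempe's reversor so that every auxiliary part has a unique position. This yields one copy of the target, which to our knowledge is new even for pinned planar linkages. Second, we turn each joint of a linkage into a large translating body and each bar into small cranks. All bars can then make full turns without collisions.

## 2 The Proposed Construction

### 2.1 Notations & Definitions

**Notations.** Let $\mathbb T=\{z\in\mathbb C:|z|=1\}$, $\omega=e^{2\pi i/3}$ and $\sigma=\omega-\bar\omega=i\sqrt3$. Fix unit vectors $\mathbf e_0,\dots,\mathbf e_3\in\mathbb R^3$ with pairwise inner products $-1/3$. They sum to zero, and any two are at distance $\lambda=\sqrt{8/3}$.

**Definition 1 (Ideal molecule).** An *ideal molecule* $M$ is a connected simple graph with at least three atoms, in which each atom $i$ gives its neighbors $j$ distinct labels $\ell_i(j)\in\{0,1,2,3\}$. A *realization* is a choice of positions $\mathbf p_i\in\mathbb R^3$ such that, for some rotations $R_i\in\mathrm{SO}(3)$,

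$$\mathbf p_j-\mathbf p_i=R_i\,\mathbf e_{\ell_i(j)}\qquad\text{for all neighbors } i,j. \tag{1}$$

A *conformer* is a realization modulo $\mathrm{SE}(3)$, and $\mathrm{Conf}(M)$ is the set of conformers. A conformer is *clash-free* if any two nonbonded atoms are at distance at least $\lambda$.

The labels only serve to prescribe handedness. The threshold $\lambda$ is the largest possible, since two atoms with a common neighbor are at distance $\lambda$.

For each bond $ab$ between atoms of degree at least two, fix reference neighbors $a'\ne b$ of $a$ and $b'\ne a$ of $b$. Project $\mathbf p_{a'}-\mathbf p_a$ and $\mathbf p_{b'}-\mathbf p_b$ to the plane orthogonal to the bond. The *rotation angle* $\tau_{ab}$ is the right-handed angle about $\mathbf p_b-\mathbf p_a$ from the first projection to the second.

With fixed reference atoms, the local features $(d,\theta,\phi)$ of [26] are constant on $\mathrm{Conf}(M)$. Completeness therefore takes the following form.

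**Definition 2 (Completeness).** A set $S$ of bonds is *complete* for $M$ if $(\tau_b)_{b\in S}$ is injective on $\mathrm{Conf}(M)$.

A *$\mathbb Q$-algebraic set* is the real zero set of polynomials with rational coefficients. A map is *regular* if it is given by quotients of real polynomials whose denominators do not vanish on its domain. An *isomorphism* is a regular bijection with a regular inverse.

To put coordinates on $\mathrm{Conf}(M)$, pin a path of three atoms at $\mathbf e_1,\mathbf 0,\mathbf e_2$ and use the basis $\mathbf e_1,\mathbf e_2,\mathbf e_3$. Lengths and angles become rational quadratic equations. Each handedness condition sets a determinant equal to $1$ or to $-1$. Thus $\mathrm{Conf}(M)$ is a compact $\mathbb Q$-algebraic set, and each $e^{i\tau_b}$ is a polynomial function on it.

**Definition 3 (Angle variety).** An *angle variety* is the common zero set $X\subseteq\mathbb T^k$, $k\geq1$, of finitely many polynomials in $\mathbb Z[\omega][z_1,\dots,z_k]$. The *size* of the system is $k$ plus its length when written as sums of terms $\pm\omega^jz_{i_1}\cdots z_{i_r}$.

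Denominators and negative powers can be cleared. For $z=e^{i\tau}$ we have $2\cos\tau=z+z^{-1}$ and $2\sqrt3\sin\tau=\sigma(z^{-1}-z)$. So rational polynomial equations in $\cos\tau_j$ and $\sqrt3\sin\tau_j$ define angle varieties.

The rest of this section builds a molecule $M_X$ from an angle variety $X$.

### 2.2 Polynomial Equations via Linear Equations

A *circle system* has unknowns in $\mathbb T$ and equations

$$\pm z_{j_1}\pm\dots\pm z_{j_r}=c,\qquad c\in\{0,1,\omega,\omega^2\}.$$

Repeated unknowns give integer coefficients, and equations with $r=1$ provide constants.

For $a\in\{2,3\}$ let $\beta_a(t)=(t-a)/(1-at)$. This is a regular bijection of $\mathbb T$. Let $K(x,y,y')$ denote the following four equations, in six new unknowns:

$$X_a-aY_a=y-ax,\qquad Y_a-aY_a'=y'-ay\qquad(a=2,3). \tag{2}$$

These are two copies of Kempe's reversor [18] with different proportions. We use them in three gadgets. Each use of a gadget has fresh auxiliary unknowns.

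**(G1) Rotation, $w=\omega x$.** Impose $x+w+w'=0$. For each cube root of unity $\gamma$, impose $K(x,\gamma,x_\gamma)$ and $K(x_\gamma,\omega^2\gamma,w)$.

**(G2) Reflection, $y'=y^2/x$.** Impose $K(x,y,y')$ and $K(x,\omega y,\omega^2y')$, using (G1) to form the arguments. The unknown $X_2$ of the first copy will equal $x\beta_2(y/x)$, so this function of $x$ and $y$ also becomes available.

**(G3) Multiplication, $w=uv$.** Impose

$$(w/u)^2=v^2,\qquad \left(\frac{u\,\beta_2(cw/u)}{u}\right)^2=\beta_2(cv)^2\quad(c=1,\omega). \tag{3}$$

Each condition has the form $(y/x)^2=t^2$, with $x,y,t$ available from (G1) and (G2). To impose it, form $x^2/1$, then $y^2/x^2$, and $t^2/1$ by (G2), and equate the last two.

Given $X$, use (G3) to form every term of every defining polynomial. Each polynomial equation is then linear in the unknowns. This is the *circle system of $X$*.

### 2.3 Linear Equations via Distances

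A *linkage* has points $t_0=0,t_1,\dots,t_N\in\mathbb C$ and constraints

$$|t_u-t_v+c|=r,\qquad u\ne v,\quad r\in\{1,2\},\quad c\in\mathbb Z[\omega],\quad |c|\le2. \tag{4}$$

The pairs $uv$ must form a connected graph. We convert a circle system into a linkage using the braced parallelograms of [16].

A *rod* is a triple of points $(A,B,C)$ with $|A-B|=|B-C|=1$ and $|A-C|=2$. It equals $(B-z,B,B+z)$ for a *direction* $z\in\mathbb T$. We *tie* two rods by imposing
$$|A-A'|=|B-B'|=|C-C'|=1.$$
The middle difference is the average of the other two, so all three are equal by strict convexity of the disc. A tie therefore holds exactly when the rods have the same direction and their midpoints are at distance one.

For each unknown $z_j$, take a rod with midpoint $t_0$, and let $z_j$ be its direction. Read backwards, it has direction $-z_j$.

Consider an equation $y_1+\dots+y_r=c$, where each $y_i$ is some $\pm z_j$. Put $Q_0=t_0$. For $i=1,\dots,r$, start with the rod of $y_i$ at $Q_0$. Add new rods with midpoints $Q_1,\dots,Q_{i-1}$, each tied to the previous one. Let $Q_i$ be the forward end of the last rod.

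By induction $Q_i=Q_{i-1}+y_i$, and the ties place no restriction on the $z_j$. Finally impose $|Q_r-t_0-c\pm1|=1$ for both signs. This says exactly that $Q_r=c$.

Thus the solutions of the linkage correspond bijectively to those of the circle system, and every $t_v$ is linear in the $z_j$. Moreover $|t_v|\le\rho$, where $\rho\geq1$ bounds the number of terms in an equation.

### 2.4 Rigid Bodies with Ideal Local Structures

Give the lattice point $\sum n_i\mathbf e_i$, with $n_i\in\mathbb Z$, the *class* $\sum n_i \bmod 4$. The points of classes 0 and 1 are *sites*. They form the diamond lattice, in which a site $\mathbf x$ of class 0 is adjacent to the four sites $\mathbf x+\mathbf e_i$. From
$$\Big|\sum n_i\mathbf e_i\Big|^2=\tfrac43\sum n_i^2-\tfrac13\Big(\sum n_i\Big)^2$$
we see that distinct nonadjacent sites are at distance at least $\lambda$.

The points of classes 2 and 3 are *centers*. A center $\mathbf o$ of class 2 is adjacent to the four centers $\mathbf o+\mathbf e_i$. The *cage* of a center $\mathbf o$ of class 3 consists of the ten sites $\mathbf o+\mathbf e_i$ and $\mathbf o+\mathbf e_i+\mathbf e_j$, $i<j$. For class 2, replace the plus signs by minus signs. A cage is the skeleton of adamantane, and adjacent centers have cages that share a six-membered ring.

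A *body* is the subgraph of the diamond lattice induced by the cages of a connected set of centers. Its labels are chosen so that its lattice position is a realization.

Call $\mathbf e_0$ vertical. Identify the horizontal plane with $\mathbb C$, oriented about $\mathbf e_0$, so that $1$ corresponds to $\mathbf e_1-\mathbf e_2$. The sixth roots of unity are then the vectors $\mathbf e_i-\mathbf e_j$ with distinct $i,j\ge1$.

A *block* is a path of centers that starts in class 3 and has steps
$$-\mathbf e_i,\ \mathbf e_0,\ -\mathbf e_j,\ \mathbf e_0,\ -\mathbf e_l,\ \mathbf e_0\qquad(i,j,l\ge1).$$
Every step rises. By choosing the indices, we can make its displacement $4\mathbf e_0+\delta$, where the *shift* $\delta$ is zero or any sixth root of unity.

If a rising path ends at $\mathbf o$ with a step $\mathbf e_0$, its *top tip* is the atom $\mathbf o+\mathbf e_0$. All other atoms of its cages are lower by at least $1/3$. Symmetrically, a rising path that starts at $\mathbf o$ with a step $\mathbf e_0$ has the *bottom tip* $\mathbf o-\mathbf e_0$. A tip has three neighbors in its cage, and its fourth bond direction is vertical.

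A *crank of radius $r\in\{1,2\}$* is the body of one step $\mathbf e_0$ followed by two blocks of total shift $-r$. The vector from its bottom tip to its top tip is $11\mathbf e_0-r$.

### 2.5 Assembly Scheme

Each point $t_v$ of the linkage becomes a body called a *plate*. Plate 0 is the *frame*. Each constraint becomes three cranks.

**The plan.** We first work in the grid $\mathbb Z^3$. Give each constraint three *cells* and each plate at least one *riser*. These are distinct points of $(2\mathbb Z)^2\times\{0\}$, and the three cells of a constraint lie on a line parallel to the first axis. Give each plate $v$ an integer *level* $h_v\ge1$.

The *outline* of a plate is a connected union of grid edges of three kinds.

- For each constraint (4), outline $u$ runs vertically from the three cells up to height $h_u$. Outline $v$ runs from them down to height $-h_v$.
- Outline $v$ runs vertically through each of its risers, from height $-h_v$ to $h_v$.
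- Horizontal paths at heights $\pm h_v$ join these segments. They meet $(2\mathbb Z)^2\times\mathbb Z$ only at ends of the plate's own vertical segments.

Distinct outlines may meet only at cells. Such a plan always exists. Use distinct levels, put all cells and risers on the first axis, and run the horizontal paths along the lines with second coordinate 1.

**The molecule.** Let $D\geq6$ be a sufficiently large absolute constant times $\rho$. Map the grid into space with its origin at a center of class 3 and with the orthogonal basis
$$D(\mathbf e_1-\mathbf e_2),\qquad D(\mathbf e_1+\mathbf e_2-2\mathbf e_3),\qquad 4D\mathbf e_0 .$$
Replace each outline edge by a path of centers with the same ends, made of $D$ repetitions of a fixed path.

The two edges at a cell are treated separately and are called *posts*. Suppose the cell is at $\mathbf o$ and belongs to the constraint (4).

- The lower post consists of $D$ blocks of shift zero and ends at $\mathbf o$.
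- The upper post starts at $\mathbf o+15\mathbf e_0+c$. It consists of a step $\mathbf e_0$ and $D-4$ blocks of total shift $-c$, at most two of which have nonzero shift.

The vector from the tip of the lower post to the tip of the upper post is $13\mathbf e_0+c$.

Each outline now defines a body, which is its plate. Take the disjoint union of all plates and one crank of radius $r$ for each cell. Bond the two tips of each crank to the tips of the corresponding posts, using the unused fourth labels. This is $M_X$.

At the lower bond $ab$ of a crank, take as reference atoms those with lattice positions $a+\mathbf e_1$ and $b-\mathbf e_1$ in their respective bodies. For $j\le k$, *mark* the lower bond of one crank of the constraint $|z_j-t_0|=1$, and call its rotation angle $\tau_j$.

## 3 Merits of the Construction

### 3.1 Geometric Universality

**Theorem 1.** *For every angle variety $X\subseteq\mathbb T^k$, the map*
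$$(e^{i\tau_1},\dots,e^{i\tau_k}):\mathrm{Conf}(M_X)\longrightarrow X$$
*is an isomorphism. Every conformer of $M_X$ is clash-free. The molecule can be computed in time polynomial in the size of the system.*

*Proof.* We use three lemmas, proved in Appendices A.1–A.3.

**Lemma 1.** *Projection to $(z_1,\dots,z_k)$ is an isomorphism from the solution set of the circle system of $X$ onto $X$.*

**Lemma 2.** *Fix the frame in its lattice position. The conformers of the assembled molecule correspond bijectively to the solutions of the linkage. Plate $v$ is translated horizontally by $t_v$, and all atom positions are polynomial in the real and imaginary parts of the $t_v$. The lower bond of a crank of (4) has $e^{i\tau}=(t_u-t_v+c)/r$.*

**Lemma 3.** *Every conformer of the assembled molecule is clash-free.*

Lemma 1, Section 2.3 and Lemma 2 give a regular bijection $X\to\mathrm{Conf}(M_X)$. Under it $e^{i\tau_j}=z_j$, so its inverse is the stated regular map. Lemma 3 excludes clashes. The circle system has linear size and the linkage has at most quadratic size. The plan and $D$ are polynomially bounded. ∎

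**Theorem 2.**

*(a) Up to isomorphism, the conformer spaces of ideal molecules are exactly the compact $\mathbb Q$-algebraic sets.*

*(b) Every closed smooth manifold is diffeomorphic to the conformer space of an ideal molecule.*

*(c) A set $Y\subseteq\mathbb T^k$ is the joint range of $k$ rotation angles of an ideal molecule if and only if it is closed and semialgebraic over $\mathbb Q$.*

*In each case the molecule can be chosen so that all its conformers are clash-free.*

*Proof.* One direction of (a) was shown in Section 2.1. The other follows from Theorem 1 and the next lemma, proved in Appendix A.4.

**Lemma 4.** *Every compact $\mathbb Q$-algebraic set is isomorphic to an angle variety.*

Ghiloni and Savi [12] proved that every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set cut out by rational polynomials. Together with (a), this gives (b).

In (c), necessity follows from compactness and the Tarski–Seidenberg theorem. For sufficiency, use the coordinates $\cos\tau_j$ and $\sqrt3\sin\tau_j$. By the finiteness theorem [4, Thm. 2.7.2], $Y$ is a finite union of sets $\{f_1\ge0,\dots,f_l\ge0\}$ with real algebraic coefficients.

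Replace each coefficient by a new variable, specified by its minimal polynomial and two weak rational bounds. Replace each inequality $f\ge0$ by $f=y^2$ with a new variable $y$. Express intersections by sums of squares and unions by products. For some integer $B$, all new variables can be taken in $[-B,B]$, so we write each as $B$ times the cosine of a new angle. Then $Y$ is a coordinate projection of an angle variety, and Theorem 1 applies. ∎

### 3.2 Complexity of Completeness

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of integer polynomial equations. It contains NP. The class $\forall\mathbb R$ consists of their complements.

**Theorem 3.** *Let the input be an ideal molecule $M$ with $n$ atoms.*

*(a) Deciding whether $M$ has a conformer is $\exists\mathbb R$-complete.*

*(b) Deciding whether a given set $S$ is complete is $\forall\mathbb R$-complete, even if $S=\emptyset$ and a conformer is given. For some constant $\delta>0$, it is $\forall\mathbb R$-hard to distinguish the following cases:*

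- *no rotation angle is needed;*
- *every complete set has at least $n^\delta$ bonds, and every continuous injective representation of $\mathrm{Conf}(M)$ has at least $n^\delta$ real features.*

*(c) Deciding whether a given conformer is isolated in $\mathrm{Conf}(M)$ is $\forall\mathbb R$-hard.*

*The hardness statements hold for molecules all of whose conformers are clash-free.*

*Proof.* Membership in (a) and (b) follows from the equations of Section 2.1.

For hardness we use ETR-INV, which is $\exists\mathbb R$-complete [2]. It asks whether equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ have a solution in $[1/2,2]^k$. Substituting $x_j=(5+3\cos\tau_j)/4$ gives an angle variety $X$ that is nonempty exactly when the instance is solvable. Theorem 1 now gives (a).

For (b), let $s$ be the size of this system. In coordinates $z_0,\dots,z_{k+s}$, put
$$X'=\{(1,\dots,1)\}\ \cup\ \big(\{-1\}\times X\times\mathbb T^s\big).$$
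This set is defined by $(z_0+1)(z_j-1)=0$ for all $j\ge0$, together with $(z_0-1)f=0$ for each equation $f$ of $X$.

If $X$ is empty, $M_{X'}$ has exactly one conformer. Otherwise its conformer space contains $\mathbb T^s$. By invariance of domain, a continuous injection of this space into $\mathbb R^m$ or $\mathbb T^m$ needs $m\ge s$. Since $n\le s^{O(1)}$, this proves (b).

For (c), take real variables $h,u_j,v_j$ and abbreviate $y_j=5h+3u_j$. Impose $u_j^2+v_j^2=h^2$ for all $j$. Replace the three forms of equation by
$$y_i=4h,\qquad y_i+y_j=y_l,\qquad y_iy_j=16h^2.$$
The solutions form a cone, and $h=0$ forces the zero solution. So the origin is isolated exactly when the instance is unsolvable. Now substitute $\sqrt3\sin\tau$, with a separate angle, for each variable. These functions are local coordinates at $(1,\dots,1)$, and Theorem 1 gives (c).

In (b) and (c), the given conformer is the one over $(1,\dots,1)$. There all gadget unknowns lie in a fixed finite subset of $\mathbb Q(\omega)$. The conformer therefore has rational coordinates, computable in polynomial time. ∎

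## 4 Inexact and Periodic Molecules

Real local structures are only approximately ideal. An *$\varepsilon$-realization* is one that satisfies each equation (1) up to an error of norm at most $\varepsilon$. We also consider infinite molecules that are periodic in two directions and are given by a fundamental domain. Their conformers need not be periodic.

**Theorem 4.**

*(a) There is an absolute constant $\varepsilon>0$ for which it is NP-hard to distinguish ideal molecules with an exact clash-free conformer from those with no $\varepsilon$-realization.*

*(b) Given a periodic ideal molecule and a periodic clash-free conformer, it is undecidable whether the local structures determine that conformer.*

*Proof.* A *grid problem* assigns to each pair of adjacent nodes $p,q$ of a square grid a relation $X_{pq}\subseteq\Sigma^2$, for a finite alphabet $\Sigma$. It asks for a labeling of the nodes that satisfies all relations. On finite grids this is NP-complete for a fixed $\Sigma$, by the tiling form of the Cook–Levin theorem [9]. On $\mathbb Z^2$, with an alphabet, one horizontal relation and one vertical relation as input, it is undecidable [3].

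Identify $\Sigma$ with a subset of the infinite set $\mathbb T\cap\mathbb Q(\omega)$. Each $X_{pq}$ is then an angle variety. Apply Sections 2.2 and 2.3 to every relation, sharing the rod and the marked bond of each node. Each node and each grid edge contributes a bounded number of plates and constraints. Hence $\rho$ and $D$ are bounded in terms of $\Sigma$.

We choose a plan that is also local. Give each node a square of bounded side in the horizontal plane. Place in its interior a riser of the frame, and the cells and risers of that node and of the grid edges to its right and above.

Every plate other than the frame can be routed inside the $3\times3$ block of squares around its own square. Assign distinct levels to the pairs consisting of a plate's index in its square and the square's coordinates modulo 3. Plates of equal level then have disjoint routes. Give the frame a separate level, on which it uses all horizontal grid lines with an odd fixed horizontal coordinate. By Lemmas 1–3, conformers correspond bijectively to valid labelings and are clash-free.

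(a) For a grid edge $pq$, keep the plates and cranks of its linkage. From the frame, keep only a connected set of cages of bounded size that includes the relevant posts. Call this submolecule $M_{pq}$. The proof of Lemma 2 applies to it, so its two marked angles range over exactly $X_{pq}$. Its size is bounded, so only finitely many such submolecules occur.

Let $\eta$ be one third of the least distance between points of $\Sigma$. As $\varepsilon\to0$, any sequence of $\varepsilon$-realizations of a fixed molecule has, after translations, a subsequence converging to a realization. So there is one $\varepsilon>0$ such that, in every $\varepsilon$-realization of every $M_{pq}$, the marked pair lies within $\eta$ of $X_{pq}$. Given an $\varepsilon$-realization of the whole molecule, round each marked $e^{i\tau}$ to the nearest point of $\Sigma$. The result is a valid labeling.

(b) Add a blank letter that may be adjacent only to itself. The plan on $\mathbb Z^2$ can be chosen periodic, and the lemmas apply unchanged because $\rho$ is bounded. The blank labeling gives a periodic conformer. It is the only conformer exactly when the original grid problem has no solution. ∎

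## 5 Related Work

One line of work studies the *completeness of 3D graph networks*. Complete architectures are known for point clouds [7, 20]. For sparse graphs, Sverdlov and Dym [25] relate distance-based networks to generic global rigidity. These results start from a given geometric input. Theorem 3 concerns how much of that input a particular molecule requires. If $S$ is incomplete, no network whose geometric input consists of local structures and the angles of $S$ can identify all conformers.

A second line studies *conformer spaces*, including ring closure [8, 13] and topology [21, 22]. For generic positions, the molecular theorem of Katoh and Tanigawa [17] decides rigidity by a polynomial-time count. Ideal geometry is not generic, and Theorem 3(c) rules out such a test for it unless $\mathrm P=\exists\mathbb R$.

A third line studies *linkages*. Realizing prescribed distances is NP-hard [23], and is $\exists\mathbb R$-complete in the plane [1, 24]. Flattening fixed-angle chains is NP-hard [5]. Gallet et al. [10] use the third dimension to avoid collisions in linkages that trace rational curves. Drexler [6] proposed diamond fragments as machine parts and single bonds as bearings, and coupling two bodies by parallel cranks is a classical mechanism.

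## 6 Conclusions, Limitations, and Outlook

With the simplest local structures, rings can impose arbitrary rational algebraic relations on rotation angles. A conformer generator that is meant for all molecules therefore cannot assume any particular topology. A complete representation can record every rotation angle, as ComENet does, but deciding which ones it may omit is intractable.

The results concern the rigid-geometry model. Hydrogen atoms can be attached in ideal positions without changing the conformer spaces, but the clash bound covers only the skeleton. The molecules are large, and no claim is made about their synthesis. The constant in Theorem 4(a) comes from compactness and has not been estimated. Natural next questions are whether hardness holds at chemically realistic tolerances, and whether the clash bound can be extended to hydrogen.

## References

[1] Z. Abel, E. Demaine, M. Demaine, S. Eisenstat, J. Lynch, T. Schardl. Who needs crossings? Hardness of plane graph rigidity. *SoCG*, 2016.

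[2] M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is ∃ℝ-complete. *J. ACM* 69, 2022.

[3] R. Berger. The undecidability of the domino problem. *Mem. Amer. Math. Soc.* 66, 1966.

[4] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] E. Demaine, S. Eisenstat. Flattening fixed-angle chains is strongly NP-hard. *WADS*, 2011.

[6] K. E. Drexler. *Nanosystems*. Wiley, 1992.

[7] N. Dym, T. Amir, G. C. Dang, C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.

[8] I. Emiris, B. Mourrain. Computer algebra methods for studying and computing molecular conformations. *Algorithmica* 25, 1999.

[9] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, 1997.

[10] M. Gallet, C. Koutschan, Z. Li, G. Regensburger, J. Schicho, N. Villamizar. Planar linkages following a prescribed motion. *Math. Comp.* 86, 2017.

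[11] O.-E. Ganea et al. GeoMol: Torsional geometric generation of molecular 3D conformer ensembles. *NeurIPS*, 2021.

[12] R. Ghiloni, E. Savi. The Nash–Tognoli theorem over the rationals and its version for isolated singularities. arXiv preprint, 2023.

[13] N. Gō, H. Scheraga. Ring closure and local conformational deformations of chain molecules. *Macromolecules* 3, 1970.

[14] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.* 79, 1964.

[15] B. Jing et al. Torsional diffusion for molecular conformer generation. *NeurIPS*, 2022.

[16] M. Kapovich, J. Millson. Universality theorems for configuration spaces of planar linkages. *Topology* 41, 2002.

[17] N. Katoh, S. Tanigawa. A proof of the molecular conjecture. *Discrete Comput. Geom.* 45, 2011.

[18] A. B. Kempe. On a general method of describing plane curves of the nth degree by linkwork. *Proc. London Math. Soc.* 7, 1876.

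[19] H. King. Planar linkages and algebraic sets. *Turkish J. Math.* 23, 1999.

[20] Z. Li, X. Wang, S. Kang, M. Zhang. On the completeness of invariant geometric deep learning models. *ICLR*, 2025.

[21] S. Martin, A. Thompson, E. Coutsias, J.-P. Watson. Topology of cyclo-octane energy landscape. *J. Chem. Phys.* 132, 2010.

[22] I. Membrillo-Solis et al. Topology and geometry of molecular conformational spaces and energy landscapes. arXiv:1907.07770, 2019.

[23] J. Saxe. Embeddability of weighted graphs in k-space is strongly NP-hard. *Allerton Conference*, 1979.

[24] M. Schaefer. Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*, 2013.

[25] Y. Sverdlov, N. Dym. On the expressive power of sparse geometric MPNNs. *ICLR*, 2025.

[26] L. Wang, Y. Liu, Y. Lin, H. Liu, S. Ji. ComENet: Towards complete and efficient message passing for 3D molecular graphs. *NeurIPS*, 2022.

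## A Appendix

### A.1 Proof of Lemma 1

Consider $X-y=a(Y-x)$ with all four variables in $\mathbb T$. Conjugation gives
$$\frac{X-y}{Xy}=\frac{a(Y-x)}{Yx}.$$
Hence either $(X,Y)=(y,x)$ or $Xy=Yx$. In the second case, substitution gives $(X,Y)=\beta_a(y/x)\,(x,y)$. Both pairs are solutions.

Put $s=y/x$ and $t=y'/y$. For each $a$, the solutions of (2) therefore correspond to the choices

$$Y_a/y\ \in\ \{1/s,\ \beta_a(s)\}\cap\{t,\ \beta_a(t)\}. \tag{5}$$

This has two consequences.

**(K1)** *If $xy'=y^2$, then $K(x,y,y')$ has exactly one solution. It is regular in $x,y$, and $X_2=x\beta_2(y/x)$.*

Here $s=t$, so $\beta_a(s)$ lies in (5). Another element would require $1/s=s$. But then $s=\pm1$ and $\beta_a(s)=s$, so it is the same element.

**(K2)** *If $K(x,y,y')$ has a solution, then $xy'=y^2$ or $x=y'$.*

Otherwise $s\ne t$ and $st\ne1$. Then (5) requires $1/s=\beta_a(t)$ or $\beta_a(s)=t$. These equations say, respectively, that $(1-st)/(t-s)$ equals $a$ or $-1/a$. This cannot hold for both $a=2$ and $a=3$.

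*Gadget (G1).* The equation $x+w+w'=0$ forces $w=\omega x$ or $w=\omega^2x$. By (K2),
$$x_\gamma\in\{\gamma^2/x,\ x\}\cap\{\omega\gamma^2/w,\ w\}.$$
If $w=\omega x$, the first entries agree and the second entries differ. So $x_\gamma=\gamma^2/x$, and (K1) applies to both copies of $K$.

If $w=\omega^2x$, the first entries differ and so do the second entries. The two remaining possibilities give $x^2/\gamma^2\in\{\omega,\omega^2\}$. The three choices of $\gamma$ give three distinct values of $x^2/\gamma^2$, so this is impossible.

*Gadget (G2).* If $xy'=y^2$, then (K1) applies to both copies of $K$. Otherwise (K2) gives both $x=y'$ and $x=\omega^2y'$, which is impossible.

*Gadget (G3).* By the previous two cases, all auxiliary unknowns are uniquely determined regular functions of $u,v,w$. The conditions (3) hold when $w=uv$. The first condition leaves only one alternative, $w=-uv$. In that case
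$$\beta_2(-t)^2=\beta_2(t)^2\qquad\text{for } t=v \text{ and } t=\omega v.$$
Since $\beta_2$ is injective, $\beta_2(-t)=-\beta_2(t)$. This reads $(t+2)(1-2t)=(t-2)(1+2t)$, that is, $t^2=1$. It cannot hold for both $v$ and $\omega v$.

So each gadget is solvable exactly on its intended relation, and there its auxiliary unknowns are unique and regular. Composing the gadgets proves the lemma. ∎

### A.2 Proof of Lemma 2

*Cages are rigid.* Up to isometry, a cage has atoms $\mathbf e_i$ and $\mathbf e_i+\mathbf e_j$. Any two of the four atoms $\mathbf e_i$ have a common neighbor, so in every realization they are at distance $\lambda$. After an isometry, we may assume that these four atoms are in their original positions.

Fix $i$. The three cage bonds at $\mathbf e_i$ are $R\mathbf e_j$, $j\ne i$, for some $R\in\mathrm O(3)$. The atom $\mathbf e_i+R\mathbf e_j$ is at distance one from $\mathbf e_j$, so
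$$\langle R\mathbf e_j,\ \mathbf e_j-\mathbf e_i\rangle=\lambda^2/2=4/3 .$$
Summing over $j\ne i$ and using $\sum_{j\ne i}\mathbf e_j=-\mathbf e_i$ gives
$$\sum_{j=0}^3\langle R\mathbf e_j,\mathbf e_j\rangle=4.$$
Each term is at most one, so $R=I$. The cage is therefore moved by an isometry, and the labels make this isometry proper.

Adjacent cages share three noncollinear atoms. Hence each body $B$ is moved by a single element of $\mathrm{SE}(3)$. Write $R_B$ for its rotation part.

*Plates translate.* Consider a bond from a top tip of $B$ to a bottom tip of $B'$. By (1) at its two ends, its vector equals both $R_B\mathbf e_0$ and $R_{B'}\mathbf e_0$. The molecule is connected and the frame is fixed, so every $R_B$ fixes $\mathbf e_0$.

A crank and its two bonds span height $1+11+1=13$. This is the gap between the posts in their lattice positions, so no plate moves vertically. Thus plate $v$ moves horizontally by $x\mapsto\alpha_vx+t_v$, with $|\alpha_v|=1$, $\alpha_0=1$ and $t_0=0$.

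Take a constraint (4), and let $x$ be the horizontal lattice position of one of its lower post tips. The crank enforces
$$\big|(\alpha_u-\alpha_v)x+\alpha_uc+t_u-t_v\big|^2=r^2 .$$
This holds at three distinct collinear points $x$. Along their line, the left side is a quadratic polynomial with leading coefficient $|\alpha_u-\alpha_v|^2$. Hence $\alpha_u=\alpha_v$. By connectivity all $\alpha_v$ equal 1, and the $t_v$ solve the linkage.

*Every solution occurs once.* Given a solution, translate each plate by $t_v$. The bottom tip of a crank must lie one unit above the tip of its lower post. Its top tip lies one unit below the tip of its upper post exactly when it is turned by the factor
$$\alpha=-(t_u-t_v+c)/r\in\mathbb T.$$
The connecting bonds are then vertical unit vectors, so (1) holds at every atom. All positions are polynomial in the real and imaginary parts of the $t_v$.

The two reference bonds point in opposite directions when $\alpha=1$. Therefore $e^{i\tau}=-\alpha$. ∎

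### A.3 Proof of Lemma 3

Two nonbonded atoms of one body are nonadjacent lattice sites, so they are at distance at least $\lambda$.

By Lemma 2, the cages replacing an outline edge stay within $O(\rho)$ of that edge in every conformer. Likewise, a crank stays within $O(\rho)$ of its cell. After scaling, disjoint grid edges are at distance at least $D$. The same holds for two distinct cells, and for a cell and an edge that does not contain it. By the choice of $D$, atoms of different bodies can be closer than $\lambda$ only among the crank and the two posts of a single cell.

Measure heights from the tip of the lower post. The lower post, the crank and the upper post occupy heights in $(-\infty,0]$, $[1,12]$ and $[13,\infty)$. By symmetry it suffices to compare the lower post, with tip $a$, and the crank, with bottom tip $b$.

Two atoms other than $a$ and $b$, one in each, differ in height by at least
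$$\tfrac13+1+\tfrac13=\tfrac53>\lambda.$$

Next, $a=b-\mathbf e_0$ is a site of the moved copy of the diamond lattice that contains the crank. Its neighbors in that lattice, other than $b$, lie below $a$ and so are not in the crank. Hence $a$ is at distance at least $\lambda$ from every crank atom other than $b$. The same argument applies to $b$ and the post. The remaining pair $a,b$ is bonded. ∎

### A.4 Proof of Lemma 4

Let $Z\subset\mathbb R^m$ be the compact zero set of a rational polynomial $F\ge0$. We first remove solutions at infinity and then embed $Z$ in a torus.

*A projective model.* Outside a ball, the semialgebraic function $1/F$ has polynomial growth [4, Prop. 2.6.2]. So for large $l$, the polynomial $\Phi=F\cdot(1+|x|^2)^l$ tends to infinity with $|x|$.

Resolve the singularities of the closure of the graph of $\Phi$ in $\mathbb P^m\times\mathbb P^1$, leaving its smooth locus unchanged [14]. This gives a smooth projective variety $W$ over $\mathbb Q$ that contains affine $m$-space as a dense open subset, and $\Phi$ extends to a morphism $W\to\mathbb P^1$. Since $\mathbb R^m$ is dense in the manifold $W(\mathbb R)$, we have $\Phi=\infty$ on its complement. Thus $Z$ is isomorphic to the real zero set of rational homogeneous polynomials in a projective space.

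Apply the quadratic Veronese embedding. The sum of squares of the old coordinates becomes a linear form with no zero on $Z$. By compactness, nearby forms have no zero on $Z$ either. Choose a basis of rational forms among them. We may therefore assume that $Z\subset\mathbb{RP}^N$, $N\geq1$, and that none of the coordinates $x_0,\dots,x_N$ vanishes on $Z$.

*The torus embedding.* Define a regular map from $Z$ to a torus by
$$z_{ij}=\frac{x_i+\sigma x_j}{x_i-\sigma x_j}\qquad(i<j).$$
For an arbitrary point $z$ of that torus, consider the equations

$$(1-z_{ij})\,x_i+\sigma(1+z_{ij})\,x_j=0\qquad(i<j). \tag{6}$$

Each is a nonzero complex multiple of a nontrivial real linear equation in $x_i,x_j$. Their real solution space has dimension at most one, because on any two-dimensional subspace some pair of coordinates is independent.

Let $Q(z)$ be the real symmetric matrix of the sum of the squared moduli of the left sides of (6). Its entries are Laurent polynomials over $\mathbb Z[\omega]$, and its kernel is the solution space of (6). If $\det Q(z)=0$, then $\operatorname{adj}Q(z)$ is a nonzero multiple of $xx^{\mathsf T}$, where $x$ spans the kernel.

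Consequently, $z$ lies in the image of $Z$ exactly when $\det Q(z)=0$ and every column of $\operatorname{adj}Q(z)$ satisfies the homogeneous equations of $Z$. The image is therefore an angle variety. On it, the first column of $\operatorname{adj}Q(z)$ is nonzero because $x_0\ne0$, and this column gives a regular inverse. ∎
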